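# Tight Worst-Case Bounds for the Private Convergence Rate of a Data-Driven Markov Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

The second largest eigenvalue modulus of a Markov chain is the rate at which it converges. Benvenuti et al. (2026) privatize Markov chains built from transition counts and analyze a proxy for this rate. We determine how much data is needed to release the rate itself. Consider $n$ states, $N$ records per state, and transition probabilities that are all at least $\theta/n$. Let $\epsilon\le1$, $\beta\le1/20$ and $\alpha\le(1-\theta)/4$. An $\epsilon$-differentially private mechanism can have error at most $\alpha$ with probability $1-\beta$ on every such database if and only if, up to absolute constants,
$$(1-\theta)N\ \ge\ \frac{\log(1/\beta)}{\epsilon}\Big(\frac{1-\theta}{2\alpha}\Big)^{n-1}.$$
The matching mechanism, which is not computationally efficient, rests on a sharp resolvent inequality for stochastic matrices. We also bound the best approximation factor for the relaxation time from both sides. These limits concern worst-case databases. When records are sampled independently from a positive chain, the rate of the empirical chain can be released with polynomially many records.

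## 1 INTRODUCTION

Markov chains fitted to records of trips, purchases or page visits are used to predict where a population settles and how quickly it gets there. The records are sensitive, so such models should be released with differential privacy.

Benvenuti et al. (2026) do this by drawing each row of the transition matrix from a Dirichlet distribution. Their Problem 4 asks how much privacy changes the stationary distribution and the convergence rate. They identify the rate with the eigenvalue modulus $|\lambda_2|$, but their Theorem 5 treats the $\infty$-norm ergodicity coefficient, which is an upper bound on it. With $N$ records per state, one record changes that coefficient by at most $1/N$. The Laplace mechanism therefore releases it with expected error $1/(\epsilon N)$.

In this paper, we ask how far any mechanism can go toward a guarantee for $|\lambda_2|$ itself. The number of records must grow exponentially with the number of states, and we find that number up to a constant factor.

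The lower bound is short, and most of the work lies in matching it. General eigenvalue perturbation bounds lose factors that grow with the number of states, and so does the usual analysis of a private search over candidate values. We remove the first loss by writing a stochastic matrix as an average of deterministic maps and controlling their cycles through traces. We remove the second by starting the search from a noisy trace, which nearly determines the rate of the most sensitive chains.

We make the following contributions:

- We prove a sharp bound on the entries of the resolvent of a stochastic matrix inside the unit disk (Theorem 1).
- For $\epsilon\le1$, we find the number of records needed to release $|\lambda_2|$ accurately on every database. The lower bound also holds for small $\delta>0$ (Theorem 2).
- Suppose every transition is observed at least $m$ times, $n$ is large, $\epsilon\le 1$ and $n\le\epsilon m\le2^n$. We show that the best worst-case approximation factor for the relaxation time is $\Theta(\sqrt{n/\log(\epsilon m)})$ for every $N\ge(n^2+n)m$ (Theorem 3).
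- For records sampled from a fixed positive chain, we release the empirical rate with error $O(N^{-1/2})$. With the calibration of Benvenuti et al., the Dirichlet mechanism can have error of order $N^{-1/(2n-2)}$ (Theorems 4 and 5).

**Related Work** Fallin et al. (2023) privatize a given stochastic matrix. Gupta et al. (2026) obtain nearly optimal rates for privately learning a transition matrix in row-wise $\ell_1$ error. Hawkins et al. (2024) release eigenvalues of graph Laplacians, which are symmetric and hence stable under perturbation. Without privacy, Hsu et al. (2019) estimate the spectral gap of reversible chains, and Wolfer and Kontorovich (2019) use the pseudo-spectral gap for nonreversible ones. We know of no earlier tight bound for the private release of $|\lambda_2|$.

Our hard instance uses the classical instability of a Jordan block (Trefethen and Embree, 2005). In the other direction, the spectral variation bound of Elsner (1985) would lose an exponential factor in the number of records. Davies and Simon (2006) and Szehr (2014) bound resolvents in terms of spectra. Szehr's bounds use Blaschke products and cover stochastic matrices, with prefactors polynomial in $n$. Lemma 2 is a version of that argument, and we use it when $|\lambda_2|$ is bounded away from zero. Theorem 1 has no prefactor and handles the remaining case, which contains the worst instances. Its proof uses classical cycle expansions (Zeilberger, 1985), but we have not seen the inequality before.

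Our mechanisms build on the sparse vector technique (Dwork and Roth, 2014) and the inverse sensitivity mechanism (Asi and Duchi, 2020). Theorem 4 follows the principle that random perturbations stabilize eigenvalues (Banks et al., 2020).

**Notation** We write $[n]=\{1,\dots,n\}$ and $d=n-1$, where $n\ge2$. The all-ones vector is $\mathbf 1$, and $\|A\|_\Sigma=\sum_{i,j}|A_{ij}|$. The Laplace distribution with scale $s$ is $\mathrm{Lap}(s)$. For $|z|<1$ and $|\lambda|\le1$, let $b(z,\lambda)=|z-\lambda|/|1-\bar\lambda z|$. The identity $1-b(z,\lambda)^2=(1-|z|^2)(1-|\lambda|^2)/|1-\bar\lambda z|^2$ gives
$$b(z,\lambda)\ \ge\ \frac{\big||z|-|\lambda|\big|}{1-|z||\lambda|}.\tag{1}$$

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Stochastic Matrices and Convergence Rates

Let $P$ be a real $n\times n$ matrix with unit row sums. It has the eigenvalue $\lambda_1=1$. Its other eigenvalues $\lambda_2,\dots,\lambda_n$ are those of its action on $V=\{v^T: v\in\mathbb C^n,\ v^T\mathbf 1=0\}$.

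**Definition 1 (Convergence Rate).** The convergence rate of $P$ is $\lambda_\star(P)=\max_{i\ge2}|\lambda_i|$. When $\lambda_\star(P)<1$, the relaxation time is $t_{\rm rel}(P)=1/(1-\lambda_\star(P))$.

The function $\lambda_\star$ is continuous, and it is at most $1$ on stochastic matrices.

### 2.2 Databases

A database is $\mathcal D=(D_1,\dots,D_n)$, where $D_i$ lists the destinations of $N$ transitions out of state $i$. Let $c_{ij}$ count the records in $D_i$ with destination $j$. The model is $P(\mathcal D)=(c_{ij}/N)$.

**Definition 2 (Admissible Database).** Fix an integer $m\ge0$ with $nm<N$. A database is admissible if $c_{ij}\ge m$ for all $i,j$.

This is the bordered simplex condition of Benvenuti et al., with border $m/N$. We put
$$\theta=\frac{nm}{N},\qquad M=(1-\theta)N,\qquad Q(\mathcal D)=\Big(\frac{c_{ij}-m}{M}\Big).$$
For an admissible database, $Q$ is stochastic and $P=\frac{\theta}{n}\mathbf 1\mathbf 1^T+(1-\theta)Q$. Restricting to $V$ gives
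$$\lambda_\star(P)=(1-\theta)\lambda_\star(Q).\tag{2}$$
We measure distances by $\mathrm{dist}(\mathcal D,\mathcal D')=\frac12\sum_{i,j}|c_{ij}-c'_{ij}|$. The distance to an empty set is $+\infty$.

### 2.3 Differential Privacy

Two databases are adjacent if they differ in the destination of one record.

**Definition 3 (Differential Privacy; Dwork and Roth, 2014).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P(\mathcal M(\mathcal D)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(\mathcal D')\in E)+\delta$ for all adjacent $\mathcal D,\mathcal D'$ and all measurable $E$. When $\delta=0$, it is $\epsilon$-differentially private.

Our mechanisms satisfy this inequality for all adjacent pairs. Our lower bounds use it only for admissible pairs.

**Definition 4 (Accuracy).** A mechanism is $(\alpha,\beta)$-accurate if, on every admissible database, its output is within $\alpha$ of $\lambda_\star(P(\mathcal D))$ with probability at least $1-\beta$.

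Computing $\lambda_\star(\tilde P)$ from a private model $\tilde P$ is post-processing. Our lower bounds therefore apply to mechanisms that release whole models.

### 2.4 Problem Statements

**Problem 1.** Bound the movement of the eigenvalue moduli of a stochastic matrix under perturbation, with no dimension-dependent prefactor.

**Problem 2.** Find the number of records needed for a private and accurate convergence rate.

**Problem 3.** Find the best factor to which the relaxation time can be privately approximated.

**Problem 4.** Decide whether exponentially many records are still needed when the records are randomly sampled.

## 3 SENSITIVITY OF THE CONVERGENCE RATE

This section addresses Problem 1. We begin with the databases behind both of our lower bounds.

**Example 1 (One-Way Street).** Fix integers $0\le t\le h\le M$ with $h\ge1$. Give every transition $m$ records, and assign the other $M$ records of each state as follows. All those of state $n$ stay at $n$. For $i<n$, exactly $h$ move to $i+1$ and the rest stay at $i$. Finally, redirect $t$ of the $h$ records from $n-1$ to $n$ so that they go to state $1$. Call the result $\mathcal D^{h,t}$.

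The matrix $Q(\mathcal D^{h,t})$ is block triangular. Its block on $[d]$ is $(1-h/M)I$ plus a directed cycle whose weights have product $h^{d-1}t/M^d$. Hence
$$\lambda_\star\big(Q(\mathcal D^{h,t})\big)=1-\frac hM\Big(1-(t/h)^{1/d}\Big).\tag{3}$$
For $h=M$ this equals $(t/M)^{1/d}$. We write $S=Q(\mathcal D^{M,0})$ for the matrix of the map $i\mapsto\min\{i+1,n\}$. △

The matrix $S$ is extremal in the following inequality. Proofs are in Appendices A and B.

**Theorem 1 (Solution to Problem 1).** *Let $P$ be stochastic, with eigenvalues $\lambda_1,\dots,\lambda_n$. If $|z|<1$ and $z$ is not an eigenvalue, then for all $x,y\in[n]$,*
$$\big|(zI-P)^{-1}_{xy}\big|\ \le\ \prod_{i=1}^n\frac{1}{b(z,\lambda_i)(1-|z||\lambda_i|)}\ \le\ \prod_{i=1}^n\frac1{\big||z|-|\lambda_i|\big|}.$$
*Equality holds throughout when $P=S$, $(x,y)=(1,n)$ and $0<z<1$.*

**Corollary 1.** *Let $P$ be as in Theorem 1, and let $z$ be an eigenvalue of another matrix $P'$, with $|z|<1$. Then*
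$$\prod_{i=1}^n\big||z|-|\lambda_i|\big|\ \le\ \prod_{i=1}^n b(z,\lambda_i)(1-|z||\lambda_i|)\ \le\ \|P-P'\|_\Sigma .$$

In particular, raising the rate from $r$ to $\rho<1$ takes a perturbation of size at least $(1-\rho)(\rho-r)^d$. Example 1 raises it from $0$ to $\rho$ with a perturbation of size $2\rho^d$.

## 4 DIFFERENTIAL PRIVACY FOR THE CONVERGENCE RATE

We now turn to Problems 2 and 3. By (2), the constant output $(1-\theta)/2$ is accurate when $\alpha\ge(1-\theta)/2$, so we consider smaller $\alpha$.

Algorithm 1 slides a window upward until many records would have to change to put the rate above it. The window starts just below $|\operatorname{tr}Q-1|/d$, which is a lower bound on $\lambda_\star(Q)$ with small sensitivity.

---

**Algorithm 1** Private convergence rate

**Inputs:** $\mathcal D$, $m$, $\epsilon$, $\alpha$, $\beta$. **Output:** an estimate of $\lambda_\star(P(\mathcal D))$.

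1. Set $\omega=2\alpha/(1-\theta)$ and $\hat s=|\operatorname{tr}Q(\mathcal D)-1|+\mathrm{Lap}(2/(\epsilon M))$.
2. Draw $\nu\sim\mathrm{Lap}(4/\epsilon)$.
3. For $j=0,1,2,\dots$:
   - Set $r_j=(\hat s-\omega)/d+j\omega/n$ and $T_j=\frac{16}{\epsilon}\big(j+\log\frac8\beta\big)$.
   - Let $q_j$ be the distance from $\mathcal D$ to the set of admissible $\mathcal D'$ with $\lambda_\star(Q(\mathcal D'))>r_j+\omega$.
   - Draw $\nu_j\sim\mathrm{Lap}(8/\epsilon)$. If $q_j+\nu_j\ge T_j+\nu$, return $(1-\theta)(r_j+\omega/2)$.

---

**Theorem 2 (Solution to Problem 2).** *Let $0<\epsilon\le1$, $0<\beta\le1/20$, $0\le\delta\le\beta\epsilon$ and $0<\alpha<(1-\theta)/2$. Put*
$$M^*=\frac{\log(1/\beta)}{\epsilon}\Big(\frac{1-\theta}{2\alpha}\Big)^{n-1}.$$

*(a) If some $(\epsilon,\delta)$-differentially private mechanism is $(\alpha,\beta)$-accurate, then $M\ge M^*/4$.*

*(b) Algorithm 1 is $\epsilon$-differentially private. For each $\omega_0\in(0,1)$ there is a constant $C$, depending only on $\omega_0$, such that it is $(\alpha,\beta)$-accurate whenever $2\alpha/(1-\theta)\le\omega_0$ and $M\ge CM^*$.*

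For $\beta=1/20$ and $\epsilon M$ above a constant multiple of $2^n$, the optimal error is therefore
$$\frac{1-\theta}{2}\Big(\frac{\Theta(1)}{\epsilon M}\Big)^{1/(n-1)}.$$
This determines it up to a factor of $1+O(1/n)$. The distances $q_j$ can be found by exhaustive search, and we make no claim of computational efficiency.

For slowly converging chains, relative error in the relaxation time is more informative. That error is governed by the smallest count $m$, rather than by $N$.

**Theorem 3 (Solution to Problem 3).** *There is an absolute constant $C\ge2$ with the following property. Let $0<\epsilon\le1$, $0\le\delta\le\epsilon/20$, $\epsilon m>C\log n$ and $N\ge(n^2+n)m$. Let $F^*$ be the infimum of those $F$ for which some $(\epsilon,\delta)$-differentially private output is within a factor $F$ of $t_{\rm rel}(P(\mathcal D))$ with probability at least $19/20$ on every admissible database. Then*
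$$\sqrt{\frac1{1-s_-}}\le F^*\le\sqrt{\frac{1+s_+}{1-s_+}},\qquad s_-=\Big(\frac1{6\epsilon mn^2}\Big)^{1/d},\quad s_+=\Big(\frac{C\log n}{\epsilon m}\Big)^{1/d}.$$
*In particular, $F^*=\Theta\big(\sqrt{n/\log(\epsilon m)}\big)$ when $n$ is large and $n\le\epsilon m\le2^n$.*

In this range of $N$, a constant-factor guarantee requires the rarest transition to be observed exponentially often.

## 5 SAMPLED RECORDS AND THE DIRICHLET MECHANISM

Theorems 2 and 3 ask for accuracy on every admissible database, as the utility theorems of Benvenuti et al. do. Sampled databases are easier, because they are seldom close to a point where the rate changes abruptly.

Let $Z_{ij}$, for $i\in[n]$ and $j\in[d]$, be independent integers with $\mathbb P(Z_{ij}=u)\propto e^{-\epsilon|u|/2}$. Put $Z_{in}=-\sum_{j\le d}Z_{ij}$ and
$$\hat\lambda=\min\{1,\lambda_\star(P(\mathcal D)+Z/N)\}.$$

**Theorem 4 (Solution to Problem 4).** *The estimate $\hat\lambda$ is $\epsilon$-differentially private. Suppose all records are independent, and those in $D_i$ are drawn from row $i$ of a stochastic matrix $P^*$ whose entries are at least $\eta>0$. Then, for an absolute constant $C$,*
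$$\mathbb E\big|\hat\lambda-\lambda_\star(P(\mathcal D))\big|\le\frac{Cn^3}{\epsilon\sqrt{\eta N}}.$$

The target here is the rate of the empirical chain, which can be far from that of $P^*$.

The Dirichlet mechanism draws the rows of $\tilde P$ independently, with $\tilde P_i\sim\mathrm{Dir}(kP_i)$. The privacy bound in Theorem 1 of Benvenuti et al. contains the term $\frac kN\log\frac{1-(n-1)\gamma}{\gamma}$. For a fixed threshold $\gamma<1/n$ and fixed $\epsilon$, it allows only $k=O(N)$. The next result concerns this calibration.

**Theorem 5.** *Fix $n\ge2$, $\kappa>0$ and a rational $\theta\in(0,1)$, and let $P^\circ=\frac\theta n\mathbf 1\mathbf 1^T+(1-\theta)S$. Let $P$ be either $P^\circ$ itself or the empirical matrix of $N$ independent records per state sampled from $P^\circ$. Let $\tilde P$ be the output of the Dirichlet mechanism with $k=\kappa N$. As $N\to\infty$,*
$$N^{1/(2d)}\,\big|\lambda_\star(\tilde P)-\lambda_\star(P)\big|$$
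*converges in distribution to an almost surely positive random variable.*

Thus the error exponent $1/(2d)$ can be improved to $1/d$, and no further, for worst-case databases. For sampled records it can be improved to at least $1/2$.

## 6 NUMERICAL EXAMPLE

We evaluate Example 1 at about the size of the taxi study of Benvenuti et al., which has 40 zones and about 2.9 million trips. Take $n=40$, $N=75{,}000$ and $m=25$. The adjacent databases $\mathcal D^{M,0}$ and $\mathcal D^{M,1}$ have convergence rates $0$ and $\frac{74}{75}\cdot74{,}000^{-1/39}\approx0.7401$.

By Definition 3, every mechanism errs by more than $0.37$ on one of them with probability at least $(1-\delta)/(1+e^\epsilon)$. For small $\delta$, this is over $26\%$ at $\epsilon=1$ and over $2\%$ at their value $\epsilon=3.73$.

With the same $\theta$, Theorem 2 shows that $\alpha=0.1$, $\beta=0.05$ and $\epsilon=1$ require more than $8\times10^{26}$ records per state. These figures limit guarantees over all admissible databases. They do not describe the taxi data themselves.

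## 7 CONCLUSION

For $\epsilon\le1$ and $\alpha\le(1-\theta)/4$, we have found the worst-case data requirement for a private convergence rate up to absolute constants. It is exponential in the number of states, so a worst-case guarantee with polynomially many records needs a proxy or further assumptions on the chain. Two questions remain open. One is whether an efficient mechanism attains the bound of Theorem 2. The other is the exact constant in Theorem 3, whose two sides differ by a factor of up to $\sqrt2$ even when $s_-$ and $s_+$ agree.

## A Additional Technical Lemmas

**Lemma 1 (Group privacy).** *Let $\mathcal M$ be $(\epsilon,\delta)$-differentially private, with $\epsilon\le1$, $\beta\le1/20$ and $\delta\le\beta\epsilon$. Put $t_0=\lfloor\epsilon^{-1}\log\frac1{3\beta}\rfloor$, so that $t_0\ge\frac{1}{4\epsilon}\log\frac1\beta$. If $t\le\min\{t_0,h\}$, then $\mathcal M(\mathcal D^{h,0})$ and $\mathcal M(\mathcal D^{h,t})$ cannot lie in two disjoint sets with probability at least $1-\beta$ each.*

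*Proof.* The bound on $t_0$ follows from $\lfloor x\rfloor\ge x/2$ for $x\ge1$ and from $\log\frac1{3\beta}\ge\max\{1,\frac12\log\frac1\beta\}$. Suppose such sets exist, and let $E$ be the first. Applying Definition 3 along $\mathcal D^{h,0},\dots,\mathcal D^{h,t}$ gives
$$1-\beta\le\mathbb P(\mathcal M(\mathcal D^{h,0})\in E)\le e^{\epsilon t}(\beta+\delta/\epsilon)\le2/3,$$
a contradiction. □

**Lemma 2 (Blaschke product bound; compare Szehr, 2014).** *Let $P,P'$ be stochastic with $\lambda_\star(P)<1$. If $z$ is an eigenvalue of $P'$ with $|z|<1$, then*
$$\prod_{i=2}^n b(z,\lambda_i(P))\le\frac{4n\,\|P-P'\|_\Sigma}{1-|z|}.$$

*Proof.* Let $B(w)=\prod_{i\ge2}\frac{w-\lambda_i}{1-\bar\lambda_iw}=\sum_jB_jw^j$. On the unit circle, $|B'|$ is a sum of $d$ Poisson kernels, so its mean is $d$. Hardy's inequality (Duren, 1970) states that $\sum_{j\ge0}|g_j|/(j+1)\le\pi\|g\|_{H^1}$ for $g=\sum_jg_jw^j$. Taking $g=B'$ gives $\sum_j|B_j|\le1+\pi d\le4n$.

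Choose $v\ne0$ with $v^TP'=zv^T$. Since $z\ne1$, we have $v^T\in V$, and the Cayley–Hamilton theorem on $V$ gives $v^TB(P)=0$. Also $v^T(zI-P)=v^T(P'-P)$. Therefore
$$B(z)v^T=\sum_jB_j\,v^T(z^jI-P^j)=\sum_jB_j\,v^T(P'-P)\sum_{l<j}z^lP^{j-1-l}.$$
Multiplying a row vector by $P$ does not increase its $\ell_1$ norm. Taking $\ell_1$ norms proves the claim. □

The next lemma shows that the rate is hard to raise, and harder still when it is far above the lower bound supplied by the trace. It uses Corollary 1, whose proof in Appendix B.1 does not depend on this appendix.

**Lemma 3 (Separation).** *For each $\omega_0\in(0,1)$ there is $c>0$, depending only on $\omega_0$, such that the following holds. Let $Q,Q'$ be stochastic, and put $r=\lambda_\star(Q)$ and $s=|\operatorname{tr}Q-1|\le dr$. If $0<\omega\le\omega_0$ and $\lambda_\star(Q')\ge r+\omega$, then*
$$\|Q-Q'\|_\Sigma\ge c\,\omega^{d-1}(\omega+dr-s).$$

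*Proof.* Put $g=(1-\omega_0)/2$, $\omega'=\omega d/n$ and $\rho=r+\omega'<1$. Note that $(\omega'/\omega)^d\ge1/e$. By continuity, we may move $Q'$ toward $Q$ along their segment until $\lambda_\star(Q')=\rho$. This only reduces the distance.

Let $z=\rho e^{\mathrm i\phi}$ be an eigenvalue of $Q'$. For the eigenvalues $\lambda_2,\dots,\lambda_n$ of $Q$, put $h_i=r-\operatorname{Re}(\lambda_ie^{-\mathrm i\phi})$. Then
$$h_i\ge0,\qquad\sum_{i\ge2}h_i\ge dr-s,\qquad|z-\lambda_i|\ge\omega'+h_i.$$

*Case 1: $r\le g$.* Here $\rho\le1-g$. Fix $i\ge2$, and put
$$a=|\lambda_i|,\qquad u=a-\operatorname{Re}(\lambda_ie^{-\mathrm i\phi})\in[0,1],\qquad\kappa=\frac{\rho}{(1-\rho a)^2}.$$
Since $1-\rho a\ge1-g\ge\max\{\rho,1/2\}$, we have $\kappa\le2$ and
$$\kappa(\rho-a)\le\frac{\rho-a}{1-\rho a}\le\rho\le1-g.$$
Moreover, $|1-\bar\lambda_iz|^2=(1-\rho a)^2+2\rho u$, so $|1-\bar\lambda_iz|\le(1-\rho a)(1+\kappa u)$. Hence
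$$b(z,\lambda_i)(1-\rho a)\ge\frac{\rho-a+u}{1+\kappa u}=\rho-a+\frac{u(1-\kappa(\rho-a))}{1+\kappa u}\ge\rho-a+\frac{gu}3\ge\omega'+\frac{gh_i}3,$$
where the last step uses $h_i=r-a+u$. The factor of $\lambda_1=1$ in Corollary 1 is $1-\rho\ge g$. Thus
$$\|Q-Q'\|_\Sigma\ge g\prod_{i\ge2}\Big(\omega'+\frac{gh_i}3\Big)\ge g\,(\omega')^{d-1}\Big(\omega'+\frac g3(dr-s)\Big),$$
which suffices.

*Case 2: $r>g$.* Since $\omega\le1-r$, we have $1-\rho\ge(1-r)/n\ge(1-r^2)/(2n)$. Lemma 2 gives
$$\|Q-Q'\|_\Sigma\ge\frac{1-r^2}{8n^2}\prod_{i\ge2}b(z,\lambda_i).$$
By (1), every factor is at least $(\rho-r)/(1-\rho r)\ge\omega'/(1-r^2)$. With $K=1/(1-g^2)>1$, this yields
$$\|Q-Q'\|_\Sigma\ge\frac{K^{d-1}}{8n^2}(\omega')^d.$$
If $d=1$, then $dr=s$ and we are done. Otherwise, choose an index with $h_i\ge(dr-s)/d$, and use $b(z,\lambda_i)\ge h_i/2$ for that factor. This yields
$$\|Q-Q'\|_\Sigma\ge\frac{K^{d-2}}{16n^3}(\omega')^{d-1}(dr-s).$$
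The ratio $K^{d-2}/n^3$ is bounded below by a positive constant depending only on $g$. Averaging the last two bounds completes the proof. □

## B Omitted Proofs

### B.1 Proofs of Theorem 1 and Corollary 1

Put $\rho=|z|$. Let $f:[n]\to[n]$ be a random map whose values are independent, with $f(i)$ distributed as row $i$ of $P$. Let $A_f$ be its zero-one matrix. Each entry of an adjugate is affine in each row, so
$$\operatorname{adj}(zI-P)=\mathbb E\operatorname{adj}(zI-A_f).\tag{4}$$

*A fixed map.* Suppose $f$ has cycles $\gamma$ of lengths $|\gamma|$, and $p$ states that lie on no cycle. Then
$$\det(wI-A_f)=w^p\prod_\gamma(w^{|\gamma|}-1).$$
For $|w|>1$, the $(x,y)$ entry of $(wI-A_f)^{-1}$ is the sum of $w^{-t-1}$ over all $t\ge0$ with $f^t(x)=y$. It is zero if the orbit of $x$ misses $y$. Otherwise, let $j$ be the first time the orbit visits $y$.

- If $y$ lies on no cycle, the entry is $w^{-j-1}$, and $j+1\le p$.
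- If $y$ lies on a cycle of length $\ell$, the entry is $w^{\ell-j-1}/(w^\ell-1)$, and $j+1\le p+\ell$.

Hence each entry of the adjugate is either zero or a nonnegative power of $w$ times some of the factors $w^{|\gamma|}-1$. These are polynomial identities, so they also hold at $w=z$.

For $|\zeta|\le1$ we have $|1-\zeta|^2\le1+2(|\zeta|-\operatorname{Re}\zeta)$, and so $|1-\zeta|\le1+|\zeta|-\operatorname{Re}\zeta$. With $a_\ell=\rho^\ell-\operatorname{Re}z^\ell\ge0$, it follows that
$$|\operatorname{adj}(zI-A_f)_{xy}|\le\prod_{\gamma\text{ a cycle of }f}(1+a_{|\gamma|}).\tag{5}$$

*Averaging.* For a directed cycle $\gamma$ on distinct states, let $P(\gamma)$ be the product of its transition probabilities. Disjoint cycles occur in $f$ independently, and distinct cycles that share a state never occur together. The expectation of the right side of (5) is therefore the sum of $\prod_{\gamma\in\Gamma}a_{|\gamma|}P(\gamma)$ over all collections $\Gamma$ of disjoint cycles. This is at most $\exp\sum_\gamma a_{|\gamma|}P(\gamma)$.

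A cycle of length $\ell$ accounts for $\ell$ closed walks, so $\sum_{|\gamma|=\ell}P(\gamma)\le\operatorname{tr}(P^\ell)/\ell$. By (4) and (5),
$$|\operatorname{adj}(zI-P)_{xy}|\le\exp\sum_{\ell\ge1}\frac{\operatorname{tr}(P^\ell)}{\ell}(\rho^\ell-\operatorname{Re}z^\ell)=\frac{|\det(I-zP)|}{\det(I-\rho P)}.$$
The spectrum is closed under conjugation, so $|\det(I-zP)|=\prod_i|1-\bar\lambda_iz|$. Also $\det(I-\rho P)\ge\prod_i(1-\rho|\lambda_i|)$. Dividing by $|\det(zI-P)|=\prod_i|z-\lambda_i|$ proves the first inequality of Theorem 1, and (1) gives the second. The equality case follows from $(zI-S)^{-1}_{1n}=z^{-d}/(z-1)$.

*The corollary.* Its first inequality is (1). The second is trivial if $z$ is an eigenvalue of $P$. Otherwise, a left eigenvector of $P'$ satisfies $v^T=v^T(P'-P)(zI-P)^{-1}$. Hence
$$\|v\|_\infty\le\|v\|_\infty\,\|P-P'\|_\Sigma\,\max_{x,y}\big|(zI-P)^{-1}_{xy}\big|,$$
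and Theorem 1 applies. □

### B.2 Proof of Theorem 2

Put $\omega=2\alpha/(1-\theta)<1$.

*Part (a).* Take $h=M$ and $t=\min\{t_0,M\}$ in Example 1. By (2) and (3), the two databases have rates $0$ and $(1-\theta)(t/M)^{1/d}$. By Lemma 1, the intervals of radius $\alpha$ around these rates intersect. Thus $(t/M)^{1/d}\le\omega$. This forces $t=t_0$ and $M\ge t_0\omega^{-d}\ge M^*/4$.

*Part (b), privacy.* The trace of $Q$ has sensitivity $1/M$, so $\hat s$ is $\epsilon/2$-differentially private. Given $\hat s$, each query $q_j-T_j$ either has sensitivity at most one or is infinite for all databases. The latter holds once $r_j+\omega\ge1$, so the loop ends.

We use Theorem 3.23 of Dwork and Roth (2014). For queries of sensitivity one, it allows us to add $\mathrm{Lap}(2/\epsilon')$ noise to a threshold and independent $\mathrm{Lap}(4/\epsilon')$ noise to each query. Releasing the first index that reaches the threshold is then $\epsilon'$-differentially private. Taking $\epsilon'=\epsilon/2$ and composing with $\hat s$ proves privacy.

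*Part (b), accuracy.* Let $\mathcal D$ be admissible, with $r$ and $s$ as in Lemma 3. Consider the event
$$|\hat s-s|\le\omega,\qquad|\nu|<T_0/2,\qquad|\nu_j|<T_j/2\ \text{ for all }j.$$
It fails with probability at most
$$e^{-\epsilon M\omega/2}+(\beta/8)^2+\frac\beta8\sum_{j\ge0}e^{-j}.$$
Since $\epsilon M\omega\ge\epsilon M\omega^d\ge C\log(1/\beta)$, this is less than $\beta$ for large $C$. Assume from now on that the event holds.

We have $r_0\le s/d\le r$. Let $J$ be the last index with $r_J\le r$. Then $r<r_J+\omega/n$, so every database in the set defining $q_J$ has $\lambda_\star(Q(\mathcal D'))>r+\omega d/n$. Apply Lemma 3 with $\omega d/n$ in place of $\omega$, which loses at most a factor $e$. Since $\mathrm{dist}(\mathcal D,\mathcal D')=\frac M2\|Q-Q'\|_\Sigma$, we obtain
$$q_J\ge\frac{c}{2e}M\omega^{d-1}(\omega+dr-s).$$
Now $dr-s\ge0$ and $dr-s\ge dr_J-s\ge(J/2-2)\omega$. Together these give $\omega+dr-s\ge(1+J)\omega/5$. Therefore, for large $C$,
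$$q_J\ge\frac{cC}{10e}\cdot\frac{(1+J)\log(1/\beta)}{\epsilon}\ge2T_J.$$

The loop thus stops at some $j\le J$, and this index satisfies $r_j\le r$. The loop cannot stop where $q_j=0$, because $\nu_j-\nu<T_j$. Hence $q_j>0$, which implies $r\le r_j+\omega$. By (2), the output has error at most $(1-\theta)\omega/2=\alpha$. □

### B.3 Proof of Theorem 3

*Lower bound.* Take $\beta=1/20$, $t=t_0$ and $h=n^2m\le M$. Then $1/(2\epsilon)\le t\le2/\epsilon\le h$. Put $s=(t/h)^{1/d}$. By (2) and (3), the relaxation times of $\mathcal D^{h,0}$ and $\mathcal D^{h,t}$ are
$$\frac{N}{nm+h}\qquad\text{and}\qquad\frac{N}{nm+h(1-s)}.$$
Their ratio is $(1-\frac{n}{n+1}s)^{-1}$, and Lemma 1 shows that $F^2$ is at least this ratio. Finally, $(\frac n{n+1}s)^d\ge t/(eh)\ge s_-^d$.

*Upper bound.* Put $t=\lceil\frac2\epsilon\log(100n)\rceil$ and $\sigma=(16t/m)^{1/d}$. Choose $C$ so that $16e\,t\le C\epsilon^{-1}\log n$. Then $(1+1/d)\sigma\le s_+<1$. Let $w=\operatorname{artanh}\sigma$ and $G(\mathcal D)=\log t_{\rm rel}(P(\mathcal D))$.

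Consider admissible databases at distance at most $2t$, with rates $r<\rho$. Their matrices satisfy $\|P-P'\|_\Sigma\le4t/N$, and $1-\rho\ge\theta=nm/N$. Lemma 2 and (1) give $(\rho-r)/(1-\rho r)\le\sigma$. Consequently,
$$\frac{1-r}{1-\rho}\le\frac{(1+\rho)(1-r)}{(1-\rho)(1+r)}\le\frac{1+\sigma}{1-\sigma},$$
so their values of $G$ differ by at most $2w$.

For admissible $\mathcal D'$, let $\mu(\mathcal D')$ be the midpoint of the smallest and largest values of $G$ on admissible databases within distance $t$. For admissible $\mathcal D$ and each integer $k\ge1$,
$$\mathrm{dist}(\mathcal D,\mathcal D')\le kt\quad\Longrightarrow\quad|\mu(\mathcal D')-G(\mathcal D)|\le(2k-1)w.\tag{6}$$
For $k=1$ this follows from the preceding paragraph. For larger $k$, move records one at a time from surplus to deficit destinations within each row. All intermediate databases are admissible, and each $t$ steps change $G$ by at most $2w$.

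Let $\ell(\mathcal D,y)$ be the distance from $\mathcal D$ to the admissible $\mathcal D'$ with $|\mu(\mathcal D')-y|\le w/d$. Draw $y\in\mathbb R$ with density proportional to $e^{-\epsilon\ell(\mathcal D,y)/2}$, and release $e^y$. Between adjacent databases, both this expression and its integral change by a factor of at most $e^{\epsilon/2}$. The mechanism is therefore $\epsilon$-differentially private.

For admissible $\mathcal D$, the set where $\ell=0$ has length at least $2w/d$. By (6), the set where $kt<\ell\le(k+1)t$ has length at most $(4k+4)w$. Thus
$$\mathbb P(\ell>t)\le d\sum_{k\ge1}(2k+2)(100n)^{-k}\le\frac1{20}.$$
When $\ell\le t$, (6) and the convexity of $\operatorname{artanh}$ give
$$|y-G(\mathcal D)|\le(1+1/d)w\le\operatorname{artanh}s_+=\tfrac12\log\frac{1+s_+}{1-s_+}.$$
This is the upper bound. For large $n$ and $n\le\epsilon m\le2^n$, both $1-s_-$ and $1-s_+$ are $\Theta(\log(\epsilon m)/n)$, which gives the last claim. □

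### B.4 Proof of Theorem 4

The counts in the first $d$ columns have $\ell_1$ sensitivity at most $2$. Adding $Z$ to them is therefore $\epsilon$-differentially private, and $\hat\lambda$ is a function of the result.

*Variation along a line.* Let $A$ be real with unit row sums, let $j\le d$, and put
$$f(u)=\min\big\{1,\lambda_\star\big(A+\tfrac uN e_i(e_j-e_n)^T\big)\big\}.$$
We claim that
$$\sum_{u\in\mathbb Z}|f(u+1)-f(u)|\le2d.\tag{7}$$
Only one row varies, so the characteristic polynomial on $V$ is $p(z)+uq(z)$, with $p$ monic of degree $d$ and $\deg q<d$. If $q=0$, then $f$ is constant. Otherwise $p/q$ is nonconstant, so $\operatorname{Im}(p\bar q)$ does not vanish identically.

On the circle $|z|=\rho$, the function $\operatorname{Im}(p\bar q)$ is a trigonometric polynomial of degree at most $d$, with coefficients polynomial in $\rho$. For all but finitely many $\rho\in(0,1)$, it therefore has at most $2d$ zeros on the circle, and $q$ has none there. For such $\rho$, the equation $f(u)=\rho$ forces $u=-p(z)/q(z)$ at one of those zeros, so it has at most $2d$ real solutions.

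By continuity, such a $\rho$ lies strictly between $f(u)$ and $f(u+1)$ for at most $2d$ integers $u$. Integrating over $\rho$ proves (7).

*Adding the noise.* Add the $nd$ variables $Z_{ij}$ one at a time, adjusting the last column each time. For the step $(i,j)$, condition on all the noise, on $K=c_{ij}+c_{in}$, and on all other counts. Then $c_{ij}$ is binomial, with $K$ trials and success probability $a=P^*_{ij}/(P^*_{ij}+P^*_{in})$.

Its largest atom is at most $C_1((K+1)a(1-a))^{-1/2}$, for an absolute constant $C_1$. By (7), the conditional expectation of the absolute change in $f$ is at most $2d|Z_{ij}|$ times this atom. We also have
$$\mathbb E\frac1{K+1}\le\frac1{N(P^*_{ij}+P^*_{in})},\qquad(P^*_{ij}+P^*_{in})\,a(1-a)\ge\frac\eta2,\qquad\mathbb E|Z_{ij}|\le\frac2\epsilon.$$
By Jensen's inequality, each step contributes at most $4dC_1\sqrt2/(\epsilon\sqrt{\eta N})$. Summing over the $nd$ steps proves the theorem. □

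### B.5 Proof of Theorem 5

Write the characteristic polynomial of a matrix $A$ on $V$ as $z^d+\sum_{j<d}a_j(A)z^j$. Each $a_j$ is a polynomial in the entries of $A$ and vanishes at $P^\circ$. Let $L$ be the derivative of $a_0$ at $P^\circ$, as a functional on matrices with zero row sums. At $P^\circ+u\,e_d(e_1-e_n)^T$ the polynomial is $z^d-(1-\theta)^{d-1}u$, so $L\ne0$.

Suppose that $\sqrt N(A_N-P^\circ)\to H$. Substitute $z=N^{-1/(2d)}w$ into the polynomial of $A_N$ and multiply by $\sqrt N$. The result converges coefficientwise to $w^d+L(H)$. By continuity of roots,
$$N^{1/(2d)}\lambda_\star(A_N)\to|L(H)|^{1/d}.\tag{8}$$

In the sampled case, $P$ is positive with probability tending to one. The multinomial and Dirichlet central limit theorems show that $\sqrt N(P-P^\circ)$ and $\sqrt N(\tilde P-P)$ converge jointly to independent Gaussian matrices $H_1$ and $H_2$. Here $H_1=0$ when $P=P^\circ$. Because $P^\circ$ is positive, $H_2$ is nondegenerate on the matrices with zero row sums.

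By (8) and the extended continuous mapping theorem, the scaled error converges in distribution to
$$\Big|\,|L(H_1)+L(H_2)|^{1/d}-|L(H_1)|^{1/d}\Big|.$$
This is almost surely positive, since $L(H_2)$ has a density and is independent of $H_1$. □
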